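# Coherent spiking without resonance in FitzHugh–Nagumo networks with heterogeneous delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly connected networks of excitable FitzHugh–Nagumo neurons with heterogeneous delays. The timescale ratio $\varepsilon$ is small, the threshold parameter satisfies $1<a<\sqrt3$, and the coupling is excitatory and exceeds explicit bounds. We prove that every resonance of the delays carries exponentially stable coherent spiking for small $\varepsilon$. For delays of comparable size and periods in a fixed range, the width of the resonance tongues has a lower bound independent of their order. Consequently, exact resonance is not needed. If the network has at least two loops, then for almost every fixed choice of delays and all small $\varepsilon$ it has a stable periodic solution near *every* phase pattern, including zero-lag synchrony. The periods of these solutions tend to zero with $\varepsilon$. For arbitrary delay ratios and sufficiently long delays, every pattern compatible with the integer relations among the delays occurs with a period of order one.

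## 1. Introduction

An excitable neuron does not fire on its own, but delayed connections can keep a spike circulating. Schöll et al. [2009] described this mechanism for two FitzHugh–Nagumo neurons. Panchuk et al. [2013] gave the mutual coupling and the two self-feedback links different delays $\tau^C,\tau_1^K,\tau_2^K$. They observed coherent spiking near resonances
$$l\tau^C+m\tau_1^K+n\tau_2^K=0,\qquad l,m,n\in\mathbb Z, \tag{1}$$
and estimated that the width of a resonance tongue is inversely proportional to its order. They left open the case of larger networks with unequal coupling strengths.

Related work supports the view that coherence depends on the arithmetic of the delays. A greatest common divisor rule for loop delays was found in neural models [Kanter et al., 2011] and in experiments with Boolean circuits [Rosin et al., 2013]. For FitzHugh–Nagumo networks with one common delay, Lehnert et al. [2011] obtained stable synchrony numerically and by a truncated expansion. With heterogeneous delays, simulations show that coherence is lost at high-order resonances and for broad delay distributions [Cakan et al., 2014]. Prescribed firing patterns have been produced by tuning the delays to the pattern [Popovych et al., 2011; Kantner et al., 2015].

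Here we prove the resonance rule for the delay differential equations themselves, for small $\varepsilon$ and under the assumptions of Sec. 2. The proof is uniform in the order of the resonance, and this changes the picture. High-order tongues do not shrink away, and they reach delays that satisfy no relation like (1). For typical delays, one fixed network supports all phase patterns at once, with no tuning.

We use several known ideas:

- reappearance of periodic orbits and the associated profile equation [Yanchuk & Perlikowski, 2009; Yanchuk et al., 2019];
- time shifts of individual nodes [Lücken et al., 2013];
- treatment of the delayed Floquet factor as an independent variable [Flunkert et al., 2010; Sieber et al., 2013].

Our limiting waveform is the analogue of the lattice wave trains constructed formally by Carpio [2005]. The linear theory of its jumps follows Mallet-Paret [1999]. The closest rigorous stability results we know concern lattice pulses [Hupkes & Sandstede, 2013] and wave trains of the partial differential equation [Eszter, 1999; Avery et al., 2026]. The main new step is to control the Floquet spectrum for all delay factors simultaneously, including periods that tend to zero.

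Section 2 fixes the model. Sections 3 and 4 give the results for resonant and nonresonant delays. Sections 5–7 prove the underlying theorem by treating the transition layers, the periodic solutions and their stability. Section 8 concludes.

## 2. Model

Consider a finite, strongly connected directed graph with nodes $1,\dots,N$ and a nonempty set $E$ of links. Self-links and parallel links are allowed. A link $e:j\to i$ has strength $C_e>0$ and delay $\tau_e>0$. With $f(x)=x-x^3/3$, the equations are
$$\varepsilon\dot x_i=f(x_i)-y_i+\sum_{e:j\to i}C_e\,[x_j(t-\tau_e)-x_i(t)],\qquad \dot y_i=x_i+a. \tag{2}$$
The sum runs over the links ending at $i$. Whenever a link $e$ appears in a formula, $j$ and $i$ denote its source and target.

Put $\kappa_i=\sum_{e:j\to i}C_e$. By strong connectivity there is a unique positive probability vector $\pi$ with
$$\sum_{e\in E}\pi_iC_e(u_j-u_i)=0\qquad\text{for all }u\in\mathbb R^N. \tag{3}$$
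Throughout the paper we assume
$$1<a<\sqrt3,\qquad \kappa_i>\tfrac14,\qquad \frac12\sum_{e\in E}\pi_iC_e(u_j-u_i)^2\ge\sum_i\pi_i(u_i-\pi\cdot u)^2\quad(u\in\mathbb R^N). \tag{H}$$
Any strongly connected weighted graph satisfies the two coupling conditions once its strengths are multiplied by a large enough constant. For the motif of Panchuk et al. [2013], they hold for mutual strength $C\ge1/2$ and every self-feedback strength $K>0$. In particular, (H) includes their values $a=1.3$, $C=0.5$.

A periodic solution is *coherent* if each $x_i$ crosses zero exactly once upward and once downward per period. The upward crossings are the firing times. *Stable* means orbitally exponentially stable with respect to small perturbations of the history. We write $|\cdot|$ for the maximum norm.

The limiting waveform is defined as follows. For $0<h<f(a)$, let $-p<m<q$ be the zeros of $f+h$. Then $a<p<\sqrt3<q$. Let $X(t)$ jump from $-p$ to $q$ at $t=0$, move from $q$ to $p$, jump to $-q$, and move back to $-p$. Between jumps it obeys $f'(X)\dot X=X+a$. Its firing duration and period are
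$$T_f=\int_p^q\frac{x^2-1}{x+a}\,dx,\qquad T=T_f+\int_p^q\frac{x^2-1}{x-a}\,dx. \tag{4}$$
The map $h\mapsto T$ is a diffeomorphism from $[0,f(a))$ onto $[0,\infty)$, so $T$ determines $X$. For bounded $T$, each of $q-p$, $T_f$ and $T-T_f$ is comparable to $T$. Also $f'(X)\le1-a^2<0$. As $T\to\infty$, Eq. (4) gives the firing time in the appendix of Panchuk et al. [2013].

## 3. Resonant delays

A *phase pattern* is a vector $\theta\in[0,1)^N$, and we set $(\partial\theta)_e=\theta_i-\theta_j$. Positive delays $\tau^0$ are *resonant* with period $T_0$ and pattern $\theta$ if
$$\tau^0=T_0\,(n+\partial\theta),\qquad n\in\mathbb Z^E. \tag{5}$$
Necessarily $n_e\ge0$. A *loop* $\Lambda$ is a simple directed cycle. Its delay is $\tau(\Lambda)=\sum_{e\in\Lambda}\tau_e$, and its *loop number* is $n_\Lambda=\sum_{e\in\Lambda}n_e=\tau^0(\Lambda)/T_0$.

**Theorem 1.** *Assume (H), and fix $M>1$ and $0<\gamma<1$. There is $\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$. Let $\tau^0$ satisfy (5), with $\min_e\tau_e^0\ge1/M$ and $|\tau^0|\le M\min_e\tau_e^0$. Suppose that either*

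*(I) $1/M\le T_0\le M$, or*

*(II) $\varepsilon^\gamma\le T_0\le M$, $|\tau^0|\le M$, and the greatest common divisor of the loop numbers is at most $M$.*

*Then for every $\tau$ with $|\tau-\tau^0|\le M\varepsilon$, Eqs. (2) have a stable coherent solution of period*
$$T=T_0\big(1+O(\varepsilon/|\tau^0|)\big).$$
*Neuron $i$ fires at times $\theta_iT+O(\varepsilon)$ modulo $T$, and $x_i$ stays positive for a time $T_f+O(\varepsilon)$. The number $\varepsilon_0$ and the implied constants depend only on the weighted graph, $a$, $M$ and $\gamma$.*

The proof occupies Secs. 5–7.

Case (I) places no bound on $n$. Panchuk et al. [2013] estimated the width of the tongue at $N^K\tau^K=2N^C\tau^C$ by $T_f/N^K$. At a fixed period and for comparable delays, this tends to zero as the order grows, whereas Theorem 1 gives a half-width of at least $M\varepsilon$. Their estimate therefore does not bound the region where stable coherent spiking exists. It may still describe the response to the single initial excitation used in their simulations.

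**Corollary 1 (greatest common divisor rule).** *Assume (H), and fix $\tau$ and $T_0>0$. Let $X$ have period $T_0$. Equations (2) have periodic solutions with*
$$x_i(t)\to X(t-\theta_iT_0),\qquad y_i(t)\to f(X(t-\theta_iT_0))$$
*boundedly almost everywhere as $\varepsilon\to0$, for some $\theta$, if and only if every loop delay is an integer multiple of $T_0$. In that case the solutions can be chosen coherent and stable.*

*Proof.* If the loop delays are multiples of $T_0$, define $\theta_iT_0$ modulo $T_0$ as the delay of a path from node $1$ to node $i$. Then (5) holds for $\tau$, and Theorem 1(I) applies. Convergence follows from Proposition 1 below.

Conversely, passing to the limit in (2) in the sense of distributions gives
$$\sum_{e:j\to i}C_e\,[X(t-\tau_e-\theta_jT_0)-X(t-\theta_iT_0)]=0.$$
Since $X$ has one upward jump per period, every input must jump upward at $t=\theta_iT_0$. This is (5). ∎

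For the two-neuron motif with commensurate delays, the possible values of $T_0$ are thus $\gcd(2\tau^C,\tau_1^K,\tau_2^K)/k$ with $k=1,2,\dots$. Each is realized by a stable solution once $\varepsilon$ is small enough.

## 4. Nonresonant delays

Call $\theta$ *admissible* for $\tau$ if
$$k\cdot\partial\theta\in\mathbb Z\qquad\text{for every }k\in\mathbb Z^E\text{ with }k\cdot\tau=0.$$
Zero-lag synchrony, $\theta=0$, is always admissible. If the delays are rationally independent, every pattern is admissible.

Call $\tau$ *Diophantine* if there are $c,A>0$ such that $|k\cdot\tau|\ge c|k|^{-A}$ for all $k\in\mathbb Z^E$ with $k\cdot\tau\ne0$. Lebesgue almost every vector is Diophantine, and so is every vector of algebraic numbers.

**Theorem 2.** *Assume (H) and fix positive delays $\tau$.*

*(a) Let $0<T_1<T_2$. For every sufficiently small $\varepsilon$ there is $L_0$ with the following property. For all $L\ge L_0$ and all admissible $\theta$, the network with delays $L\tau$ has a stable coherent solution with period $T\in[T_1,T_2]$ and firing times $\theta_iT+O(\varepsilon)$.*

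*(b) Suppose that $\tau$ is Diophantine and that two loop delays have an irrational ratio. Let $\gamma<1$ be sufficiently close to $1$. Then for all sufficiently small $\varepsilon$ and all admissible $\theta$, the network with delays $\tau$ has a stable coherent solution with period $T\asymp\varepsilon^\gamma$ and firing times $\theta_iT+O(\varepsilon)$. Given $\gamma'<1$, one can choose $\gamma$ so that each $\theta$ has at least $\varepsilon^{-\gamma'}$ such solutions with distinct periods.*

If the graph has at least two loops, part (b) applies to almost every $\tau$, with all patterns admissible. The phase error is $O(\varepsilon^{1-\gamma})$.

In the two-neuron motif the two mutual delays are equal, so only in-phase and anti-phase patterns can be admissible. Anti-phase firing is admissible exactly when $l$ is even in every relation (1). This extends the parity rule of Panchuk et al. [2013].

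*Proof.* By Kronecker's theorem, $\theta$ is admissible exactly when $\partial\theta$ lies in the closure $\mathbb T_\tau$ of the line $\{s\tau\}$ in $\mathbb R^E/\mathbb Z^E$.

(a) The linear flow on $\mathbb T_\tau$ is minimal, so every sufficiently long orbit segment is $\varepsilon$-dense. As $T_0$ runs through the middle third of $[T_1,T_2]$, the number $L/T_0$ covers an interval of length proportional to $L$. For large $L$ we can therefore choose $T_0$ and $n$ with $|L\tau/T_0-n-\partial\theta|\le\varepsilon$. Theorem 1(I) applies, with $M$ depending only on $\tau,T_1,T_2$.

(b) We must also bound the greatest common divisor of the loop numbers. To do so, we make one of them a bounded multiple of a prime.

Let $\tau(\Lambda_2)/\tau(\Lambda_1)$ be irrational. Choose a basis $\nu_1,\dots,\nu_R$ of the additive group generated by the delays, such that $\tau(\Lambda_1)=D\nu_1$ with a positive integer $D$. Then $R\ge2$ and $\tau=\mathbf A\nu$ with an integer matrix $\mathbf A$. Moreover $\partial\theta\equiv\mathbf Az$ modulo $\mathbb Z^E$ for some $z\in[0,1)^R$. Summing along $\Lambda_1$ gives $Dz_1\in\mathbb Z$. Write $z_1=D_1/D_2$ in lowest terms.

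Put $Y=D_2\nu_1\varepsilon^{-\gamma}/2$. For a prime $\wp\in(Y,2Y]$ with $\wp\equiv D_1\pmod{D_2}$, set
$$T_0=D_2\nu_1/\wp\in[\varepsilon^\gamma,2\varepsilon^\gamma).$$
Then $\nu_1/T_0\equiv z_1$ modulo $1$. The other coordinates of $\nu/T_0$ form the vector $\wp v$, where $v=(\nu_2,\dots,\nu_R)/(D_2\nu_1)$. The Diophantine condition gives $\operatorname{dist}(k\cdot v,\mathbb Z)\ge c|k|^{-A}$ for integer vectors $k\ne0$.

We use Vinogradov's estimate [Davenport, 2000, Chap. 25]. If $\chi$ is within $Q^{-2}$ of a reduced fraction with denominator $Q$, then
$$\Big|\sum_{\wp\le Y}e^{2\pi\mathrm i\wp\chi}\log\wp\Big|\lesssim\big(YQ^{-1/2}+Y^{4/5}+(YQ)^{1/2}\big)\log^4Y.$$
Take $\chi=k\cdot v+l/D_2$ with $l\in\mathbb Z$ and $0<|k|\le Y^{1/(4A)}$. Dirichlet's approximation theorem and the Diophantine bound provide such a fraction with $cY^{1/(4A)}\le Q\le Y^{1/2}$. The sums therefore save a fixed power of $Y$. Linear combinations over $l$ select the residue class of $\wp$.

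By the prime number theorem in a fixed progression and the Erdős–Turán–Koksma inequality [Drmota & Tichy, 1997], the points $\wp v$, weighted by $\log\wp$, have discrepancy $O(Y^{-c})$ modulo $\mathbb Z^{R-1}$. Here $c>0$ depends only on $\tau$. If $(R-1)(1-\gamma)<c\gamma$, then at least a constant times
$$\varepsilon^{(R-1)(1-\gamma)}\,Y/\log Y \tag{6}$$
of these primes put $\wp v$ within $\varepsilon^{1-\gamma}$ of $(z_2,\dots,z_R)$. This is uniform in $\theta$. Each such prime yields a resonant vector (5) with $|\tau-\tau^0|=O(\varepsilon)$.

The loop numbers satisfy $n_\Lambda=\tau(\Lambda)/T_0+o(1)$, so $n_{\Lambda_1}=\wp D/D_2$. If $\wp$ divided $n_{\Lambda_2}$, the fixed irrational number $\tau(\Lambda_2)/\tau(\Lambda_1)$ would be within $o(1)$ of $D^{-1}\mathbb Z$. Hence the greatest common divisor is at most $D$, and Theorem 1(II) applies. Since $\tau(\Lambda_1)/T=n_{\Lambda_1}+o(1)$, different primes give different periods. The count follows from (6). ∎

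## 5. Transition layers

From now on $s=t/\varepsilon$, and a prime on a function of $s$ denotes $d/ds$. Scalars are identified with multiples of $\mathbf 1=(1,\dots,1)$, and $f$ acts componentwise. Constants in $O(\cdot)$ and $\lesssim$, and small constants $c>0$, are uniform in the sense of Theorem 1. The exponential rate $\alpha>0$ may be decreased finitely many times.

For $r\in\mathbb R^E$ and $w\in\mathbb C^E$ define
$$(\mathcal C_{r,w}u)_i(s)=\sum_{e:j\to i}C_e\,[w_eu_j(s+r_e)-u_i(s)],\qquad \mathcal C_r=\mathcal C_{r,1}.$$
A *front* is a componentwise nondecreasing solution of
$$\phi'=f(\phi)+h+\mathcal C_r\phi,\qquad \phi(-\infty)=-p,\quad\phi(\infty)=q. \tag{7}$$
Since $f$ is odd, $-\phi$ describes the downward jump of $X$ with the same $r$.

**Lemma 1.** *For $0\le h<f(a)$, $\omega\in(0,\infty)^E$ and $d\in\mathbb R^E$, there is $\rho\in\mathbb R$ such that a front exists with $r=\rho\omega-d$.*

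The proof is in the Appendix. Away from the jumps we use a maximum principle.

**Lemma 2.** *Let $r$ be bounded, let $\alpha$ be small, and let $|w_e|\le1+\alpha$. Suppose that $u=O(e^{\alpha|s|})$ is locally Lipschitz on the closure of an open set $\Omega\subset\mathbb R$, and that*
$$-u'+V(s)u+\mathcal C_{r,w}u=g\quad\text{on }\Omega,$$
*where $V$ is diagonal with $V_i\le-c$. For every weight $W>0$ with $|W'|\le\alpha W$,*
$$\sup_{\mathbb R}|u|/W\lesssim\sup_\Omega|g|/W+\sup_{\mathbb R\setminus\Omega}|u|/W.$$
*If $u$ is real, $w=1$ and $g=0$, the same holds for the negative part of $u$.*

*Proof.* Add a small multiple of $\cosh2\alpha s$ to $W$, to be sent to zero at the end. Then $z_i=|u_i|/W$ vanishes at infinity. Almost everywhere in $\Omega$,
$$z_i'\le-(\kappa_i+c-2\alpha)z_i+\kappa_i(1+\alpha)e^{2\alpha|r|}\sup|z|+|g|/W.$$
If the estimate failed with a sufficiently large constant, the supremum would be attained in $\Omega$, with $z_i'<0$ almost everywhere nearby. This is impossible. The negative part satisfies the same differential inequality. ∎

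For a front $\phi$, set
$$L_wu=-u'+f'(\phi)u+\mathcal C_{r,w}u,\qquad\langle\psi,u\rangle=\sum_i\int\psi_iu_i\,ds.$$
Let $\mathcal G$ be the compact group of vectors $w_e=\zeta_i/\zeta_j$ with $|\zeta_i|=1$. Replacing $u_i$ by $u_i/\zeta_i$ multiplies $w$ by an element of $\mathcal G$.

**Lemma 3.** *(i) We have $\phi'>0$, and $\phi'$ decays exponentially. There is an exponentially decaying $\psi>0$ with $L_1^*\psi=0$ and $\langle\psi,\mathbf 1\rangle=1$.*

*(ii) Let $\beta\ge0$ be smooth and supported in $[-1,1]$, with $\langle\psi,\beta\rangle=1$. For $w$ near $1$, the map*
$$(u,k)\mapsto(L_wu+k\beta,\ u_1(0))$$
*is invertible in the supremum norms with weights $e^{\alpha'|s|}$, $|\alpha'|\le\alpha$.*

*(iii) If all $|w_e|\le1$ and $w\notin\mathcal G$, then $L_wu=0$ has no nonzero bounded solution.*

*Proof.* First, a solution $z\ge0$ of $L_1z=0$ is either strictly positive or zero. Indeed, suppose $z_i(s_*)=0$. Variation of constants shows that $z_i$ vanishes on $(-\infty,s_*]$, and that $z_j$ vanishes on $(-\infty,s_*+r_e]$ for each $e:j\to i$. Thus the endpoints $s_i$ of the maximal half-lines of zeros satisfy $s_j\ge s_i+r_e$. They are all infinite or all finite. In the second case the functions $z_i(s+s_i)$ solve a retarded linear system with zero history, so they vanish as well. In particular $\phi'>0$. Lemma 2 gives exponential decay of $\phi'$ and of all bounded null solutions.

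Work with continuous functions whose weighted values vanish at infinity. Subtract a compactly supported potential to make $f'(\phi)$ uniformly negative. The resulting operator is invertible, because variation of constants gives a contraction. Hence $L_1$ is Fredholm of index zero. Since $L_1\phi'=0$, there is a nonzero real, bounded $\psi$ with $L_1^*\psi=0$. By (3), the functions $\psi_i(-s)/\pi_i$ solve an equation of the same form on the reversed graph. The preceding arguments therefore apply to $\psi$ too.

Put $\operatorname{sg}u_i=\bar u_i/|u_i|$, with value zero where $u_i=0$. Almost everywhere we have Kato's identity
$$(L_1|u|)_i=\operatorname{Re}\big(\operatorname{sg}u_i\,(L_wu)_i\big)+\sum_{e:j\to i}C_e\Big[|u_j(s+r_e)|-\operatorname{Re}\big(\operatorname{sg}u_i(s)\,w_eu_j(s+r_e)\big)\Big], \tag{8}$$
where the modulus is taken componentwise. The brackets are nonnegative if $|w_e|\le1$.

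The adjoint version of (8) gives $L_1^*|\psi|\ge0$. Pairing with $\phi'>0$ forces equality. Thus $|\psi|$ is a strictly positive adjoint solution, which proves (i).

Suppose $L_1u+k\beta=0$ and $u_1(0)=0$. Pairing with $\psi$ gives $k=0$. Pairing (8) with $\psi$ then gives $L_1|u|=0$, so $u=0$. This proves (ii) at $w=1$, and hence nearby.

For a nonzero solution in (iii), the same pairing shows that $|u|>0$ and that all brackets vanish. Thus $|w_e|=1$, and $w_eu_j(s+r_e)$ has the argument of $u_i(s)$. By the equation, each $\arg u_i$ is then constant. Hence $w\in\mathcal G$. ∎

The derivative of (7) with respect to $\rho$ is positive, so it can replace $\beta$ in the proof of (ii). The implicit function theorem extends each front to a $C^1$ family $(\phi,\rho)$ depending on $(h,\omega,d)$. Nearby solutions are increasing on a large compact interval, and hence everywhere by Lemma 2. Finitely many such families cover the compact parameter range needed for Theorem 1. We use only these fronts, so the estimates below are uniform.

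Write $\delta=|w-1|$ and suppose that $\delta$ is small. By Lemma 3(ii), we can define a functional $\ell_w$ and a pair $(U,\Gamma)$ by
$$L_wu+\ell_w(g)\beta=g,\quad u_1(0)=0;\qquad L_wU=\Gamma(w)\beta,\quad U_1(0)=\phi_1'(0).$$
They are analytic in $w$ and real for real $w$. We have $\ell_1=\langle\psi,\cdot\rangle$, $\ell_w(\beta)=1$ and $|\ell_w(g)|\lesssim\sup e^{-\alpha|s|}|g|$. Also $\ell_w(L_wu)=0$ whenever $u_1(0)=0$. The function $U-\phi'$ and its derivative are $O(\delta e^{-\alpha|s|})$. Pairing with $\psi$ gives
$$\Gamma(w)=\sum_e\Gamma_e(w_e-1)+O(\delta^2),\qquad\Gamma_e=C_e\int\psi_i(s)\phi_j'(s+r_e)\,ds>0. \tag{9}$$

**Lemma 4.** *If all $|w_e|\le1$ and $\delta=\operatorname{dist}(w,\mathcal G)$ is small, then*
$$\operatorname{Re}\Gamma\le-c\delta^2+O(|\Gamma|^2). \tag{10}$$

*Proof.* Apply (8) to $U$ and pair with $\psi$. If $\mathcal D\ge0$ is the total contribution of the brackets, then
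$$\operatorname{Re}\Gamma=-\mathcal D+O(\delta|\Gamma|).$$
On a fixed large interval, the arguments $\chi_i=\arg U_i$ are small. Set
$$\Delta_e(s)=\chi_j(s+r_e)+\arg w_e-\chi_i(s).$$
The bracket for $e$ is at least $c(1-|w_e|+\Delta_e^2)$ there. The imaginary part of the equation for $U$, after multiplication by $\operatorname{sg}U_i$, gives $|\chi_i'|\lesssim|\Gamma|+\sum_e|\Delta_e|$. Each $\chi_i$ therefore varies by $O(|\Gamma|+\sqrt{\mathcal D})$ on this interval. Averaging $\Delta_e$ over $[0,1]$ yields
$$w_e=e^{\mathrm i(\chi_i(0)-\chi_j(0))}+O(|\Gamma|+\sqrt{\mathcal D}).$$
Hence $\delta^2\lesssim|\Gamma|^2+\mathcal D$, and (10) follows by Young's inequality. ∎

## 6. Periodic solutions

In the setting of Theorem 1, put $\omega=\tau^0/|\tau^0|$ and $d=(\tau-\tau^0)/\varepsilon$. We seek a solution of the profile equation
$$x'=f(x)-y+\mathcal C_rx,\qquad y'=\varepsilon(x+a) \tag{11}$$
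with period $P=T/\varepsilon$, where
$$r=\rho\omega-d,\qquad T=T_0(1+\varepsilon\rho/|\tau^0|). \tag{12}$$
These relations give $\tau+\varepsilon r=T(n+\partial\theta)$. Consequently the functions $(x_i,y_i)((t-\theta_iT)/\varepsilon)$ solve (2). The integers $n_e$ do not appear in (11).

In both cases of the theorem, $\varepsilon/T\to0$, and $e^{-cP}$ is smaller than every power of $\varepsilon$.

Temporarily let $T$ and a threshold $\hat a$ vary in the box
$$|T/T_0-1|\le\sqrt\varepsilon,\qquad|\hat a-a|\le\sqrt\varepsilon. \tag{13}$$
Take the corresponding $X,h,p,q,T_f$, and a front $(\phi,\bar\rho)$ from one of our families. Put $b=T_f/\varepsilon$.

Call $u$ *$\mu$-periodic* if $u(s+P)=\mu u(s)$. For a decaying function $v$, write
$$v_b(s)=v(s-b),\qquad[v]_\mu(s)=\sum_{k\in\mathbb Z}\mu^kv(s-kP).$$
Let $\phi^0$ be the step from $-p$ to $q$ at $s=0$, and let $I=\phi-\phi^0$. Define
$$\bar x(s)=X(\varepsilon s)+[I-I_b]_1(s),\qquad\bar y(s)=-h+\varepsilon\int_0^s(\bar x+\hat a).$$
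The jumps in $\bar x$ cancel. Moreover $\bar x+\hat a$ has mean zero, so $\bar y$ is periodic, and $\bar y=f(X(\varepsilon s))+O(\varepsilon)$.

The residual of $(\bar x,\bar y)$ in the first equation of (11), with $\rho=\bar\rho$, is $O(\varepsilon)$. To see this around the upward jump, put $\Xi=X(\varepsilon s)-\phi^0$. Then $\Xi(0)=0$ and $\Xi'=O(\varepsilon)$. Up to $O(\varepsilon)$, the residual is
$$f(\phi+\Xi)-f(\phi)-f(\phi^0+\Xi)+f(\phi^0)=O(\varepsilon|s|\,|I|).$$
This holds up to the midpoints between the jumps. The downward jump is treated in the same way.

Let $s_0=(b-P)/2$ and $J=[s_0,s_0+P)$. Write $\|\cdot\|$ for the supremum over $J$, and $D(s)$ for the distance from $\{s_0,0,b\}+P\mathbb Z$. For periodic $x=\bar x+O(\varepsilon)$ and $\rho=\bar\rho+O(\varepsilon)$, define
$$\mathcal L_wu=-u'+f'(x)u+\mathcal C_{r,w}u,\qquad Q_w(s)=\big(f'(X(\varepsilon s))+\mathcal C_{0,w}\big)^{-1}.$$
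Here $Q_w(s)$ is an $N\times N$ matrix. If all $|w_e|\le1$, then (3) and the Cauchy–Schwarz inequality give $\operatorname{Re}(\mathcal C_{0,w}v,v)_\pi\le0$ in the $\pi$-weighted inner product. Hence
$$\operatorname{Re}(Q_wv,v)_\pi\le-c\,(v,v)_\pi. \tag{14}$$

**Lemma 5.** *Let $\varepsilon$ be small and let $\mu$ lie in a fixed compact annulus. Suppose that $w$ is near $1$ or that all $|w_e|\le1$. The following hold for locally Lipschitz, $\mu$-periodic $u$.*

*(i) For $w$ near $1$ and scalars $k_1,k_2$,*
$$\|u\|+|k_1|+|k_2|\lesssim\|\mathcal L_wu+[k_1\beta+k_2\beta_b]_\mu\|+|u_1(0)|+|u_1(b)|.$$

*(ii) If all $|w_e|\le1$ and $\operatorname{dist}(w,\mathcal G)\ge\delta_1>0$, then $\|u\|\lesssim_{\delta_1}\|\mathcal L_wu\|$ once $\varepsilon$ is small in terms of $\delta_1$.*

*(iii) Suppose $\mathcal L_wu=\eta+g$, with $\eta$ $\mu$-periodic and $\|u\|+\|\eta\|\le H$. Suppose that $|g|+|\eta'|\le H(\epsilon_1+e^{-\alpha D})$ in the interior of $J$, where $\epsilon_1\ge\varepsilon$. Then*
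$$|u-Q_w\eta|\lesssim H(\epsilon_1+e^{-\alpha D})\quad\text{on }J.$$

*Proof.* If (i) or (ii) fails, take a sequence with $\varepsilon\to0$, convergent parameters, left side equal to one, and right side tending to zero. Subsequences of $u$ and $u(b+\cdot)$ converge locally. Since $f'$ is even, both limits solve the homogeneous problem of Lemma 3(ii) or (iii). Thus they vanish, and $k_1,k_2\to0$. Outside fixed neighborhoods of the jumps, $f'(x)\le-c$. Lemma 2 with weight $|\mu|^{s/P}$ gives $\|u\|\to0$, a contradiction.

For (iii), use $Q_w'=O(\varepsilon)$ and $x-X(\varepsilon s)=O(\varepsilon+e^{-\alpha D})$. Where $D$ exceeds a fixed constant, these give
$$\mathcal L_w(u-Q_w\eta)=O\big(H(\epsilon_1+e^{-\alpha D})\big).$$
Apply Lemma 2 with weight $|\mu|^{s/P}(\epsilon_1+e^{-\alpha D})$, decreasing $\alpha$ if necessary. ∎

**Proposition 1.** *Equations (11) and (12) have a solution such that $\hat a-a$, $\rho-\bar\rho$, $x-\bar x$, $x'-\bar x'$ and $y-\bar y$ are all $O(\varepsilon)$.*

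*Proof.* For $(T,\hat a)$ in (13), write $x=\bar x+\xi$, $y=\bar y+\eta$ and $\rho=\bar\rho+\tilde\rho$. Replace $a$ in (11) by an unknown $\hat a+\tilde a$. The linearized periodic problem is
$$\mathcal L_1\xi-\eta+\tilde\rho Z=g,\qquad\eta'=\varepsilon(\xi+\tilde a),\qquad\xi_1(0)=\xi_1(b)=0,$$
where $Z_i=\sum_{e:j\to i}C_e\omega_e\bar x_j'(s+r_e)$. We claim that
$$\|\xi\|+\|\xi'\|+\|\eta\|+|\tilde\rho|+|\tilde a|\lesssim\|g\|. \tag{15}$$

Otherwise, take a sequence with $\varepsilon\to0$, left side one and $g\to0$. After passing to a subsequence, all parameters converge, $T\to T_*\ge0$, and $\eta(Pt)\to\eta_*(t)$ uniformly on $\mathbb R/\mathbb Z$. Lemma 5(iii) and periodicity give, with the limiting coefficients,
$$\frac{d\eta_*}{dt}=T_*(Q_*\eta_*+\tilde a),\qquad\int_0^1(Q_*\eta_*+\tilde a)\,dt=0.$$
If $T_*>0$, the first equation has a unique periodic solution by (14). It has the form $\eta_*=\tilde a\,z(t)$ with a positive scalar function $z$. If $T_*=0$, then $\eta_*$ is constant and $f'(X)=-2$. The second equation then gives the same form with $z=2$.

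Now take local limits at the two jumps and pair with $\psi$. With $t_*=\lim b/P$, we obtain
$$\tilde a\,z(0)=\tilde\rho\sum_e\Gamma_e\omega_e,\qquad\tilde a\,z(t_*)=-\tilde\rho\sum_e\Gamma_e\omega_e.$$
Thus $\tilde a$, $\tilde\rho$ and $\eta$ tend to zero. So does $\xi$ by Lemma 5(i), and then $\xi'$ by the equation. This contradiction proves (15).

The linear problem is Fredholm of index zero, so it is uniquely solvable. On a ball of radius $O(\varepsilon)$ in the norm of (15), the nonlinear remainder has Lipschitz constant $O(\varepsilon)$. For the shifted terms this follows from the bound on $\xi'$ and the fact that $\bar x'$ is Lipschitz apart from jumps of size $O(\varepsilon)$. The contraction principle gives a unique solution of size $O(\varepsilon)$. By uniqueness and the Arzelà–Ascoli theorem, $(\tilde\rho,\tilde a)$ depends continuously on $(T,\hat a)$.

Finally,
$$(T,\hat a)\mapsto\big(T_0(1+\varepsilon\rho/|\tau^0|),\ a-\tilde a\big)$$
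maps the box (13) into itself. A Brouwer fixed point solves (11) and (12). ∎

Since $\phi'>0$ and $|X|>1$, this solution is coherent, with the firing times and durations stated in Theorem 1.

## 7. Stability

We use the principle of linearized stability for retarded equations. A periodic orbit is orbitally exponentially stable if the Floquet multiplier $1$ is algebraically simple and all other multipliers lie inside the unit circle [Hale & Verduyn Lunel, 1993, Chaps. 8 and 10].

In profile coordinates, $\mu\ne0$ is a multiplier exactly when
$$\mathcal L_w\xi=\eta,\qquad\eta'=\varepsilon\xi,\qquad(\xi,\eta)\ \text{is $\mu$-periodic}, \tag{16}$$
has a nonzero solution with $w_e=\mu^{-n_e}$. If $|\mu|\ge1$, then all $|w_e|\le1$.

The multipliers are uniformly bounded. To see this, let $|\mu|=e^{kT}$ with $k>0$, and use supremum norms with weight $e^{-kt}$ in the original coordinates. The slow equation gives $\|\eta\|\le\|\xi\|/k$. The scalar propagator $\exp\int(f'(x_i)-\kappa_i)\,ds$ decays uniformly, since $f'(x_i)\le-c$ outside two intervals of bounded length per period. Therefore
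$$\|\xi\|\lesssim\big(1/k+e^{-k\min\tau_e}\big)\|\xi\|,$$
which bounds $k$.

### 7.1. A scalar characteristic equation

We now treat $w$ as independent of $\mu$. In formulas involving $p$ and $q$ we write $a$ for $\hat a$; their difference is absorbed by the errors $O(\varepsilon)$. Define
$$\sigma=\frac{\Gamma(w)}\varepsilon,\qquad\mu_0(\sigma)=\prod_\pm\frac{1+\sigma/(q\pm a)}{1-\sigma/(p\pm a)}.$$

**Proposition 2.** *Let $\delta=|w-1|$ be sufficiently small, let $\mu$ be bounded with $|\mu|>1-cT$, and let $|\sigma-(p\pm a)|>(p-a)/2$. On this domain there is an analytic function $G(\mu,w)$, real for real arguments, such that (16) has a nonzero solution if and only if $\mu=G(\mu,w)$. It satisfies*
$$G=\mu_0(\sigma)+O\Big(\varepsilon+T\delta+\frac{\delta}{1+|\sigma|}\Big). \tag{17}$$

*Proof.* Relax (16) by allowing $\eta$ to jump at $s_0+P\mathbb Z$, and prescribe $\eta(s_0)=\eta_0$. This *cut problem* is a boundary value problem of Fredholm index zero on $J$. Take any solution and put $H=\|\eta\|$.

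*Amplitudes of the jumps.* Define $A$ and $B$ by $\xi_1(0)=Ax_1'(0)/\varepsilon$ and $\xi_1(b)=Bx_1'(b)/\varepsilon$. Write
$$\xi=\varepsilon^{-1}[AU-BU_b]_\mu+u.$$
For $|s|\le cP$, Proposition 1 gives $x=\phi+O(\varepsilon(1+|s|))$ and $x'=\phi'+O(\varepsilon)$. The same holds near $b$ with $-\phi_b$. The shifts in $\mathcal L_w$ and $L_w$ differ by $O(\varepsilon)$. Hence $u_1(0)$ and $u_1(b)$ are $O(|A|+|B|)$, and
$$\mathcal L_wu=\eta-\sigma[A\beta-B\beta_b]_\mu+O\big((|A|+|B|)e^{-\alpha D}\big).$$
By Lemma 5(i),
$$\|u\|+|\sigma|(|A|+|B|)\lesssim H+|A|+|B|.$$
Integrating $\eta'=\varepsilon\xi$ over $[0,1]$ and $[b,b+1]$ gives $|A|+|B|\lesssim H+\varepsilon\|u\|$. Together with the equation for $u$, these estimates yield
$$\|u\|+\|u'\|+(1+|\sigma|)(|A|+|B|)\lesssim H.$$

*Motion between the jumps.* Lemma 5(iii) gives $u=Q_w\eta+O(H(\varepsilon+e^{-\alpha D}))$. Let $\Phi$ be the propagator of $v'=\varepsilon Q_wv$. Variation of constants shows that, on $J$,
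$$\eta(s)=\Phi(s,s_0)\eta_0+A\,\Phi(s,0)\int_{-\infty}^sU-B\,\Phi(s,b)\int_{-\infty}^{s-b}U+O(\varepsilon H). \tag{18}$$
Put $\hat U=\int_{\mathbb R}U=(p+q)\mathbf 1+O(\delta)$. The values arriving at the two jumps are
$$\eta^f=\Phi(0,s_0)\eta_0,\qquad\eta^b=\Phi(b,0)(\eta^f+A\hat U).$$

*Conditions at the jumps.* For $|s|\le cP$ let
$$z=\xi-\varepsilon^{-1}A\,(x'+U-\phi').$$
Then $z$ and $z'$ are $O(H)$, and $z_1(0)=0$. Differentiating (11) gives $\mathcal L_1x'=\varepsilon(x+a)$. Also $L_w(U-\phi')=\Gamma\beta-(L_w-L_1)\phi'$. Consequently
$$\mathcal L_w(x'+U-\phi')=\varepsilon(x+a)+\Gamma\beta+\varepsilon g_w,$$
where $g_w=O(\delta)$ does not depend on the solution of the cut problem. Using (18), we find
$$L_wz=\eta^f+A\Big(\int_{-\infty}^sU-\phi-a-\sigma\beta-g_w\Big)+O\big(\varepsilon H(1+|s|)\big).$$
Cut $z$ off at distance $cP$ and apply $\ell_w$. The cutoff contributes $O(e^{-cP}H)$. Since $\int_{-\infty}^sU=\phi+p+O(\delta)$, we obtain the first of the relations
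$$\begin{aligned}(\sigma-p+a+O(\delta))\,A&=\ell_w(\eta^f)+O(\varepsilon H),\\(\sigma-p-a+O(\delta))\,B&=-\ell_w(\eta^b)+O(\varepsilon H).\end{aligned} \tag{19}$$
For the second, use $z=\xi-\varepsilon^{-1}B(x'-U_b+\phi_b')$. In the variable $s-b$, the right side of its equation is
$$\eta^b+B\Big(-\int_{-\infty}^{s-b}U+\phi-a+\sigma\beta+O(\delta)\Big),$$
up to the same remainder. The coefficients $O(\delta)$ in (19) do not depend on $\eta_0$.

*The transfer matrix.* Equations (18) and (19) imply $H\lesssim|\eta_0|$. The cut problem is therefore uniquely solvable. It defines a matrix $\mathcal M(\mu,w)$ that sends $\eta_0$ to the value of $\eta$ at the right end of $J$. This matrix is analytic, and real for real arguments. Problem (16) is equivalent to $\mathcal M\eta_0=\mu\eta_0$. Moreover,
$$\mathcal M=\Phi(s_0+P,b)\,F_-\,\Phi(b,0)\,F_+\,\Phi(0,s_0)+O(\varepsilon),\qquad F_\pm v=v+\frac{\ell_w(v)\,\hat U}{\sigma-p\pm a+O(\delta)}.$$

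Use the splitting $\mathbb C^N=\mathbb C\hat U\oplus\ker\ell_w$, with a basis that is analytic in $w$ and real for real $w$. Each $F_\pm$ is the identity on the second summand. On the first it multiplies by
$$\frac{\sigma+q\pm a}{\sigma-p\pm a}+O\Big(\frac\delta{1+|\sigma|}\Big).$$
Each propagator differs from the identity by $O(T)$. Its matrix in this basis differs by $O(T\delta)$ from its matrix at $w=1$.

At $w=1$, the function $(X(\varepsilon s)+a)\mathbf 1$ solves $v'=\varepsilon Q_1v$ between jumps. Hence the propagators preserve $\mathbb C\mathbf 1$, and the product of their factors on this line is $(p^2-a^2)/(q^2-a^2)$. By (14), their product contracts the quotient norm on $\mathbb C^N/\mathbb C\mathbf 1$ by $e^{-cT}$. Using that norm for the second summand, we have
$$\mathcal M=\begin{pmatrix}\mu_0(\sigma)+O\big(\delta/(1+|\sigma|)\big)&O(T)\\0&\Psi\end{pmatrix}+O(\varepsilon+T\delta),\qquad\|\Psi\|\le e^{-cT}.$$
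As $\delta$ and $\varepsilon/T$ are small, $\|(\mu-\mathcal M_{22})^{-1}\|\lesssim1/T$ on the stated domain. Set
$$G=\mathcal M_{11}+\mathcal M_{12}(\mu-\mathcal M_{22})^{-1}\mathcal M_{21}.$$
Then $\det(\mu-\mathcal M)=(\mu-G)\det(\mu-\mathcal M_{22})$, and (17) follows. ∎

### 7.2. Location of the multipliers

**Step 1: the multiplier $1$ is simple.** Put $\bar n=\sum_e\Gamma_en_e$, which is comparable to $|n|$. Take $\mu=e^\lambda$ and $w=e^{-\lambda n}$ in the disc
$$|\lambda|\,\bar n\le c\,\varepsilon. \tag{20}$$
By (9) and (17),
$$\mu-G=1-\mu_0(-\lambda\bar n/\varepsilon)+O(\varepsilon).$$
Since $\mu_0(0)=1$ and $\mu_0'(0)\ge c$, Rouché's theorem gives exactly one zero of $\det(\mu-\mathcal M)$ in (20). It is the simple zero $\lambda=0$ belonging to time translation. Thus the multiplier $1$ has geometric multiplicity one.

Suppose there were a Jordan chain, that is, solutions of the variational equation with $S_0\ne0$ periodic and $S_1(t+T)=S_1(t)+S_0(t)$. Then
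$$e^{\lambda t/T}\big[S_0+\lambda(S_1-tS_0/T)\big]$$
is multiplied by $e^\lambda$ over each period and solves the variational equation up to $O(\lambda^2)$. Invertibility of the cut problem gives $(e^\lambda-\mathcal M)v(\lambda)=O(\lambda^2)$ with $v(0)\ne0$. This contradicts the simplicity of the zero.

It remains to exclude other multipliers with $|\mu|\ge1$. Suppose that such multipliers $\mu\ne1$ exist along a sequence of data allowed by Theorem 1, with $\varepsilon\to0$. We pass to subsequences freely.

**Step 2: $w$ approaches $\mathcal G$.** Otherwise Lemma 5(ii) gives $\|\xi\|\lesssim\|\eta\|$, and Lemma 5(iii) gives (18) with $A=B=0$. By (14), $|\mu|\le e^{-cT}+O(\varepsilon)<1$, a contradiction.

After multiplying $w$ by an element of $\mathcal G$, we may thus assume $\delta=\operatorname{dist}(w,\mathcal G)\to0$. Lemma 4 then gives (10).

**Step 3: (10) and $\delta\to0$ imply $\sigma\to0$, $\delta=O(\varepsilon)$ and $\mu\to1$.** Inequality (10) reads
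$$\operatorname{Re}\sigma\le-c\delta^2/\varepsilon+O(\varepsilon|\sigma|^2),$$
so Proposition 2 applies. For $p_*=p\pm a$ and $q_*=q\pm a$ with the same sign,
$$\Big|1-\frac\sigma{p_*}\Big|^2-\Big|1+\frac\sigma{q_*}\Big|^2=-2\Big(\frac1{p_*}+\frac1{q_*}\Big)\operatorname{Re}\sigma+\Big(\frac1{p_*^2}-\frac1{q_*^2}\Big)|\sigma|^2.$$
Because $q-p\ge cT\gg\varepsilon$, it follows that
$$1-|\mu_0(\sigma)|\ge\frac{c\,\mathfrak m}{1+|\sigma|^2},\qquad\mathfrak m=|\operatorname{Re}\sigma|+\frac{\delta^2}\varepsilon+T|\sigma|^2. \tag{21}$$

Put $\hat\delta=\delta/(1+|\sigma|)$. Combining $|\mu|\ge1$ with (17) and (21) gives
$$\frac{\hat\delta^2}\varepsilon+\frac{T|\sigma|^2}{1+|\sigma|^2}\lesssim\varepsilon+T\delta+\hat\delta.$$
Young's inequality absorbs the last term. Dividing by $T$ shows that $\sigma\to0$. The inequality then reads $\delta^2/\varepsilon\lesssim\varepsilon+\delta$, so $\delta=O(\varepsilon)$. Finally, (17) gives $\mu\to1$.

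**Step 4: case (I).** By (9), we can use $\sigma$ and $v=(w_e-1)_{e\ne e_0}$ as coordinates for $w$, where $e_0$ is any fixed link. Here $T$ is bounded below. Rouché's theorem therefore shows that, on a fixed polydisc $|\sigma|,|v|<c$, the equation $\mu=G$ has a unique solution $\mu(\sigma,v)$ in a fixed disc around $1$. It is analytic and real for real arguments, and $\mu(0,0)=1$.

The function $\mathcal R=\log(\mu(\sigma,v)/\mu_0(\sigma))$ is $O(\varepsilon+|v|)$ and vanishes at the origin. Cauchy's estimates give
$$\mathcal R=\varepsilon k_0\sigma+k\cdot v+O\big(\varepsilon|\sigma|^2+|v||\sigma|+|v|^2\big),$$
with bounded *real* coefficients $k_0$ and $k$.

For our $w$, all numbers $\operatorname{Re}(w_e-1)$ are nonpositive. Hence (9) gives $|\operatorname{Re}v|\lesssim\varepsilon|\operatorname{Re}\sigma|+\delta^2$. It follows that
$$|\operatorname{Re}\mathcal R|\lesssim\varepsilon|\operatorname{Re}\sigma|+\varepsilon|\sigma|^2+\delta|\sigma|+\delta^2\lesssim\sqrt\varepsilon\,\mathfrak m.$$
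By (21), $0\le\log|\mu|\le-c\,\mathfrak m$. Thus $w=1$ and $\mu=1$, a contradiction. No bound on $n$ was used.

**Step 5: case (II).** Write $\mu=e^\lambda$ with $\lambda\to0$ and $\operatorname{Re}\lambda\ge0$. The product of the $w_e$ around a loop is unchanged by $\mathcal G$. Since $\delta=O(\varepsilon)$, there are integers $k_\Lambda$ with
$$\lambda n_\Lambda=2\pi\mathrm ik_\Lambda+O(\varepsilon).$$
In case (II), $n_\Lambda\lesssim1/T$. The integers $k_\Lambda n_{\Lambda'}-k_{\Lambda'}n_\Lambda$ are therefore $O(\varepsilon/T)$, so they vanish. All ratios $k_\Lambda/n_\Lambda$ thus equal one rational number. Its denominator divides every loop number and is at most $M$. Since $\lambda\to0$, this number is zero. Every link lies on a loop and $n_e\ge0$, so $\lambda n=O(\varepsilon)$.

Return to the original vector $w=e^{-\lambda n}$. It tends to $1$, and
$$\Gamma=-\lambda\bar n+O(\delta^2),\qquad\delta\asymp|\lambda|\bar n\asymp|\Gamma|.$$
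As $\operatorname{Re}\lambda\ge0$, it satisfies (10) directly. Step 3 gives $\lambda\bar n=o(\varepsilon)$. Thus $\lambda$ lies in the disc (20), and Step 1 gives $\mu=1$. This contradiction completes the proof of Theorem 1. ∎

## 8. Conclusion

Under (H) and for small $\varepsilon$, the greatest common divisor rule determines exactly which fixed periods carry the relaxation waveform $X$, and each of them is realized by a stable solution. The rule does not limit coherent spiking in general. The tongues keep a width proportional to $\varepsilon$ at high order. They therefore capture all delay ratios when the delays are long. In networks with at least two loops, they also capture almost all fixed delays as $\varepsilon\to0$. For rationally independent delays, the resulting attractors approximate every phase pattern.

The stability proved here is local. We have not estimated the basins of attraction, so the results are compatible with simulations in which a single excitation leads to bursting or dies out. The bound $\varepsilon_0$ is not explicit, and we do not claim that it includes $\varepsilon=0.01$. Theorem 2(b) leaves open fixed delays that are not Diophantine.

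## Appendix. Existence of the front

We prove Lemma 1. Truncation combined with two normalizations is a standard device for bistable waves; compare Fang & Zhao [2015]. Write $g=f+h$, which is negative on $(-p,m)$ and positive on $(m,q)$. For $h=0$ we have $p=q=\sqrt3$.

*Equilibria.* Suppose $g(u)+\mathcal C_0u=0$, and put $\bar u=\pi\cdot u$. Multiply by $\pi_i(u_i-\bar u)$ and sum. By (3),
$$\sum_i\pi_i(u_i-\bar u)\big(f(u_i)-f(\bar u)\big)=\frac12\sum_e\pi_iC_e(u_j-u_i)^2.$$
All difference quotients of $f$ are less than $1$, so (H) forces the components of $u$ to be equal. The only equilibria are thus $-p$, $m$ and $q$.

*Excitation.* We have $g(u)+\kappa_i(q-u)=(q-u)k_i(u)$, where
$$k_i(u)=\kappa_i-1+\frac{u^2+uq+q^2}3\ge\kappa_i-\frac14>0,\qquad k_i(q)>\kappa_i.$$
Fix $u_-\in(-p,m)$ and $u_+\in(m,q)$. Choose $\varsigma\in(0,q-u_+)$ so small that $(q-u)k_i(u)>\kappa_i\varsigma$ on $[-p,q-\varsigma]$. Then there is $S$ with the following property. If a component with values in $[-p,q]$ obeys the differential equation (7) for a time $S$, while all its inputs are at least $q-\varsigma$, then it ends at or above $q-\varsigma$.

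Choose $\rho_-<\rho_+$ such that all $r_e\le0$ at $\rho_-$ and all $r_e\ge S+1$ at $\rho_+$.

*A truncated problem.* For a large constant $k$, define
$$(\mathcal S\phi)(s)=\int_{-\infty}^se^{-k(s-s')}\big[k\phi+g(\phi)+\mathcal C_r\phi\big](s')\,ds'.$$
This operator maps nondecreasing functions with values in $[-p,q]^N$ to such functions, with Lipschitz constant at most $k(p+q)$. Let $\chi$ be the piecewise linear ramp from $-p$ at $s\le0$ to $q$ at $s\ge1$. For $R>S+2$, consider the map
$$\phi\mapsto\max\big\{\chi(\cdot-R),\ \min\{\chi(\cdot+R+1),\ \mathcal S\phi\}\big\},\qquad\rho\mapsto\Pi\big(\rho+u_--\phi_1(0)\big),$$
where $\Pi$ is the projection onto $[\rho_-,\rho_+]$. It acts on the compact convex set of pairs in which $\phi$ is nondecreasing, has the above Lipschitz bound and lies between the two ramps. Schauder's theorem gives a fixed point. It solves the differential equation on $[-R,R]$.

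At $\rho=\rho_-$ a fixed point needs $\phi_1(0)\ge u_-$. But then $r\le0$ and $\phi\le\mathcal S\phi$ on $(-\infty,R]$, so Gronwall's inequality gives $\phi=-p$ there.

At $\rho=\rho_+$ a fixed point needs $\phi_1(0)\le u_-$. Let $s_*\le R+1$ be the first point at which all components are at least $q-\varsigma$. Then $s_*>0$. The excitation property on $[s_*-1-S,\,s_*-1]$ contradicts the definition of $s_*$.

Hence $\rho$ is interior, and $\phi_1(0)=u_-$.

*Removal of the truncation.* As $R\to\infty$, a subsequence converges to an entire nondecreasing solution $\phi$ with $\phi_1(0)=u_-$. Its limits are equilibria, so $\phi(-\infty)=-p$ and $\phi(\infty)\in\{m,q\}$. Suppose $\phi(\infty)=m$.

Recenter the truncated solutions at points where their first component equals $u_+$. These points tend to $+\infty$. A further subsequence converges to a nondecreasing $\tilde\phi\ge m$ with $\tilde\phi_1(0)=u_+$ and $\tilde\phi\ge\mathcal S\tilde\phi$. It solves the differential equation on a left half-line. It either solves it everywhere or equals $q$ on a right half-line. In both cases its limits are $m$ and $q$.

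For $v=\phi$ and $v=\tilde\phi$, integrate
$$(\mathcal Sv)'=k(v-\mathcal Sv)+g(v)+\mathcal C_rv$$
against $\pi$. Using (3), we obtain
$$\big(v(\infty)-v(-\infty)\big)\Big(1-\sum_e\pi_iC_er_e\Big)=\int\pi\cdot\big[g(v)+k(v-\mathcal Sv)\big]\,ds.$$
The right side is negative for $\phi$ and positive for $\tilde\phi$. Both have the same $r$, so this is impossible. Therefore $\phi(\infty)=q$. ∎
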